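\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bt}{\boldsymbol{\theta}}

\title{\bf A short proof of the identifiability of the unit-Fr\'echet distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof that the unit-Fr\'echet distribution determines its
parameters $(\sigma,\alpha,\rho)$. Vila and Quintino obtained this for integer
$\alpha$ and $\rho<1$ by expanding a polynomial identity and comparing coefficients.
Here $\sigma$ is read from the median, and $(\alpha,\rho)$ from the leading term of
the distribution function at zero. The proof consists of one evaluation and one limit,
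and it covers the entire parameter space, including non-integer $\alpha$ and $\rho=1$.
\end{abstract}

\noindent{\bf Keywords.} Unit-Fr\'echet distribution $\cdot$ Identifiability
$\cdot$ Median $\cdot$ Tail behavior.

\section{Introduction}

A proportion often measures the share $X_1/(X_1+X_2)$ of one positive quantity in a
total, and many models on the unit interval are built from such ratios.
\citet{NK06} treated ratios of independent Fr\'echet variables. Allowing for
dependence, \citet{VSQZ24} worked with Birnbaum--Saunders components and
\citet{VQB26} with gamma components. \citet{VQ25} started from a bivariate extreme
value law described in \citet{Elshamy92} and arrived at the three-parameter
unit-Fr\'echet (UF) distribution.

The parameters of such a model can be estimated consistently only if different values
give different distributions. Theorem~4.1 of \citet{VQ25} asserts this for the UF
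model when the shape $\alpha$ is a positive integer and the dependence parameter
$\rho$ is less than one. Their proof, the only earlier one known to us, equates two
distribution functions and clears denominators, which leaves twelve terms on each
side. A comparison of constant terms identifies $\alpha$. The identity is then
regrouped, and two more coefficients give a system of equations for the remaining
parameters.

The closest later work is \citet[Section~2]{VQZ26}, on the symmetric subfamily
$\sigma=1$, there called the unit-Gumbel distribution. For that subfamily, those
authors note that the median is $1/2$, and they obtain both cases of the asymptotic
formula \eqref{tail} below, in a study of the shape of the density and the existence
of moments. That formula should therefore be credited to them; we rederive it in one
line. The general idea of proving identifiability through limiting ratios is also
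classical \citep[see][for finite mixtures]{Teicher63}.

Our observation is that the UF median depends on $\sigma$ alone, and that once
$\sigma$ is known, a single term at the origin gives both $\alpha$ and $\rho$. No
cross-multiplication or system of equations is needed, and both restrictions on the
parameters disappear. The extension has practical value: the shapes fitted in the two
applications of \citet{VQ25}, $1.0590$ and $3.779$, are not integers.

Section~\ref{sec_model} recalls the model and verifies its distribution function.
Section~\ref{sec_properties} contains the theorem and its proof, followed by two
consequences. Section~\ref{sec_conclusions} concludes.

\section{The unit-Fr\'echet distribution}\label{sec_model}

Let $\bt=(\sigma,\alpha,\rho)^\top$ belong to
$\Theta=(0,\infty)\times(0,\infty)\times[0,1]$. Throughout, for $0<w<1$, we write
\[
s=\frac{w}{1-w},\qquad x=\left(\frac{s}{\sigma}\right)^{\alpha}.
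\]
Both quantities increase strictly from $0$ to $\infty$ with $w$. The notation
$W\sim{\rm UF}(\bt)$ means that $W$ takes values in $(0,1)$ and has density
\[
f_W(w;\bt)=\frac{\alpha}{\sigma^\alpha}\,s^{\alpha-1}(s+1)^2\,g(x;\rho),
\qquad
g(x;\rho)=\frac{2(x+1)^2-\rho(x^2+1)}{[(x+1)^2-\rho x]^2}-\frac{1}{(x+1)^2}.
\]
Its cumulative distribution function (CDF) is
\begin{equation}\label{cdf}
F_W(w;\bt)=\frac{x}{x+1}\cdot\frac{(x+1)^2-\rho}{(x+1)^2-\rho x},\qquad 0<w<1.
\end{equation}
All numerators and denominators in \eqref{cdf} are positive, because $x>0$ and
$0\leqslant\rho\leqslant1$.

\begin{remark}
Formula \eqref{cdf} appears in \citet{VQ25}. To check it, write its right-hand side as
\[
\frac{x^2-1}{(x+1)^2-\rho x}+\frac{1}{x+1}.
\]
This vanishes at $x=0$, and the quotient rule shows that its derivative in $x$ is
$g(x;\rho)$. The factor multiplying $g$ in $f_W$ is ${\rm d}x/{\rm d}w$.
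\end{remark}

\section{Identifiability and some consequences}\label{sec_properties}

\subsection{Identifiability}

Restricted to $\Theta_*=\{\bt\in\Theta:\alpha\in\mathbb{N},\ \rho<1\}$, the next
statement is Theorem~4.1 of \citet{VQ25}. The proof uses only \eqref{cdf}.

\begin{theorem}[Identifiability]\label{main}
If $\bt_1,\bt_2\in\Theta$ and $F_W(w;\bt_1)=F_W(w;\bt_2)$ for all $0<w<1$, then
$\bt_1=\bt_2$.
\end{theorem}

\begin{proof}
We recover $\bt$ from the function $F=F_W(\,\cdot\,;\bt)$.

At $x=1$, the two factors in \eqref{cdf} equal $1/2$ and $1$. For $x<1$, the first is
less than $1/2$ and the second is at most $1$. Thus $F$ first reaches $1/2$ at
$s=\sigma$, and so $F$ determines $\sigma$.

The product in \eqref{cdf} has numerator $(1-\rho)x+2x^2+x^3$, and its denominator
tends to $1$ as $x\downarrow0$. Hence
\begin{equation}\label{tail}
\lim_{w\downarrow0}\frac{F(w)}{(s/\sigma)^{\beta}}=c,
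\qquad\text{where}\quad
(\beta,c)=
\begin{cases}
(\alpha,\,1-\rho), & \rho<1,\\
(2\alpha,\,2), & \rho=1.
\end{cases}
\end{equation}
Since $0<c<\infty$, any other exponent gives the limit $0$ or $\infty$. As $\sigma$ is
already known, $F$ therefore determines $\beta$ and $c$. Finally,
$(\alpha,\rho)=(\beta,1-c)$ if $c\leqslant1$, and $(\alpha,\rho)=(\beta/2,1)$ if $c=2$.
\end{proof}

\begin{remark}
The recovery is explicit. Let $m$ be the median, that is, the least $w$ with
$F(w)\geqslant1/2$. Since $s/w\to1$ as $w\downarrow0$,
\[
\sigma=\frac{m}{1-m},\qquad
\beta=\lim_{w\downarrow0}\frac{\log F(w)}{\log w},\qquad
c=\sigma^{\beta}\lim_{w\downarrow0}\frac{F(w)}{w^{\beta}}.
\]
The median is taken first because the leading term of $F$ at zero, on its own, reveals
only $\beta$ and the product $c\,\sigma^{-\beta}$.
\end{remark}

\subsection{Parameters determined by the ratio}

For $\sigma_1,\sigma_2,\alpha>0$ and $0\leqslant\rho\leqslant1$, let $(X_1,X_2)^\top$
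have joint CDF
\begin{equation}\label{biv}
\exp\left\{-\frac1{u_1}-\frac1{u_2}+\frac{\rho}{u_1+u_2}\right\},
\qquad u_i=\left(\frac{x_i}{\sigma_i}\right)^{\alpha},\quad x_1,x_2>0.
\end{equation}
\citet[Subsection~4.4]{VQ25} show that
$X_1/(X_1+X_2)\sim{\rm UF}(\sigma_1/\sigma_2,\alpha,\rho)$. Together with
Theorem~\ref{main}, this representation says exactly what is lost when only the ratio
is observed.

\begin{corollary}
Two laws of the form \eqref{biv} give the same distribution of $X_1/(X_1+X_2)$ if and
only if they have the same $\alpha$, the same $\rho$ and the same quotient
$\sigma_1/\sigma_2$.
\end{corollary}

\subsection{Unit-Gumbel models}

The unit-Gumbel distribution with parameters $\tau>0$ and $0\leqslant\rho\leqslant1$
is ${\rm UF}(1,1/\tau,\rho)$, so Theorem~\ref{main} shows that it is identifiable. Its
power-transformed version is the law of $U=W^{1/\lambda}$, where $\lambda>0$ and
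$W\sim{\rm UF}(1,1/\tau,\rho)$ \citep[Remark~2.5 and Definition~4.1]{VQZ26}.

\begin{corollary}
The distribution of $U$ determines $(\tau,\rho,\lambda)$.
\end{corollary}

\begin{proof}
The median of $W$ is $1/2$, so that of $U$ is $2^{-1/\lambda}$. This determines
$\lambda$, and hence the distribution of $W=U^{\lambda}$. Theorem~\ref{main} then
gives $\tau$ and $\rho$.
\end{proof}

\section{Conclusions}\label{sec_conclusions}

The UF model is identifiable on its whole parameter space. The median gives $\sigma$,
after which the exponent and the coefficient of the leading term of the CDF at zero
give $\alpha$ and $\rho$. The same two steps may be useful for other ratio models in
which the median isolates a scale parameter and the CDF behaves like a power at the
origin.

\end{document}
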